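# Contraction, Rectification and Iteration: A series composition law for Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The clip-and-rectify procedure of Liu, Sun, Jiang and Kong adds noise to the output of an algorithm so that it satisfies Gaussian differential privacy (GDP). Their analysis leaves the parameter $\mu$ unchanged. We ask how much $\mu$ actually falls, and answer the question for general post-processing. Let $\tau(\mu)=2\Phi(\mu/2)-1$. If a $\mu$-GDP algorithm is followed by a randomizer that is $\nu$-GDP with respect to its whole input, the result is $\lambda$-GDP with $\tau(\lambda)=\tau(\mu)\tau(\nu)$. This value is optimal for all $\mu$ and $\nu$. The law is a Gaussian counterpart of Birkhoff's contraction theorem, and it covers kernels with unbounded likelihood ratios, for which Birkhoff's theorem gives no contraction. It yields the exact GDP parameter of clip-and-rectify. As an application, we show that the time-uniform GDP parameter of projected noisy gradient descent on smooth convex losses is of order $1/N$ in the sample size $N$, with all other parameters fixed. The best previous bound known to us is of order $1/\sqrt N$.

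## 1 Introduction

Private algorithms are assembled from smaller randomized steps, and a privacy notion is useful when it can follow the assembly without much loss. Gaussian differential privacy does this with a single number. It compares an attacker's task with that of distinguishing $N(0,1)$ from $N(\mu,1)$. Throughout, $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

**Definition 1.1** ([11, Corollary 2.13]). An algorithm is $\mu$-GDP if it is $(\epsilon,\delta_\mu(\epsilon))$-DP for every $\epsilon\ge0$, where
$$\delta_\mu(\epsilon)=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big)-e^\epsilon\,\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big).$$
We set $\delta_0\equiv0$ and $\delta_\infty\equiv1$.

Two exact rules make GDP convenient. Parameters add in squares when several outputs are released, and they add linearly when several records change [11]. There is also a third way to combine steps: feed one into the next and release only the last output. We call this *series composition*.

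Liu, Sun, Jiang and Kong [17] use series composition as a repair. They take an algorithm that meets the GDP inequalities only for $\epsilon\le\epsilon_h$, clip its output, add Laplace noise, and show that the result is $\mu$-GDP. Their proof credits the noise with removing the tail of the privacy profile, but with nothing on the head, which is the part that determines $\mu$. This suggests our question: **what is the GDP parameter of two GDP steps in series?**

Define
$$\tau(\mu)=\delta_\mu(0)=2\Phi(\mu/2)-1,\qquad \mu\star\nu=\tau^{-1}\big(\tau(\mu)\tau(\nu)\big).$$
The function $\tau$ is an increasing concave bijection from $[0,\infty]$ to $[0,1]$. We prove that the answer is exactly $\mu\star\nu$. For small parameters this is about $\mu\nu/\sqrt{2\pi}$, whereas the post-processing property gives only $\min(\mu,\nu)$.

Laws of this kind are classical when likelihood ratios are bounded. Birkhoff [6] showed that a kernel of diameter $\Delta$ in Hilbert's projective metric contracts that metric by the factor $\tanh(\Delta/4)$. Cohen and Fausti [10] gave a multiplicative form of this result. Naor and Vexler [19] proved a chaining theorem for pure local DP, which says that $\tanh(\epsilon/2)$ multiplies in series. These results give no contraction for Gaussian noise, whose likelihood ratios are unbounded.

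Gaussian noise on a bounded set is known to contract total variation [20] and hockey-stick divergences [3]. Recent work studies contraction under other conditions on the kernel [13, 15]. The closest result is due to Balle, Barthe, Gaboardi and Geumlek [5], who bound the effect of a kernel on a single $(\epsilon,\delta)$ pair. We start from their bound. Our contribution is an inequality that controls it for all $\epsilon$ at once and turns it into an exact law for $\mu$.

### 1.1 Outline

We first describe the effect of post-processing on privacy profiles. We then state the series law, derive a contraction theorem from it, and show that Gaussian and Laplace noise both attain it.

Next we return to clip-and-rectify and determine its exact parameter and the amount of noise it needs. Lastly, we give applications to noisy gradient descent and to Gaussian isoperimetry. Proofs are in the Appendix.

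## 2 Privacy profiles under post-processing

All spaces are standard Borel. For probability measures $P,Q$ and $\epsilon\ge0$, put
$$\delta_{P,Q}(\epsilon)=\sup_E\max\{P(E)-e^\epsilon Q(E),\ Q(E)-e^\epsilon P(E)\},$$
$$d(P,Q)=\sup_E\big|\Phi^{-1}(P(E))-\Phi^{-1}(Q(E))\big|,$$
where the last difference is zero if $P(E)=Q(E)$. The function $d$ satisfies the triangle inequality. We use three facts from [11].

- We have $d(P,Q)\le\mu$ if and only if $\delta_{P,Q}\le\delta_\mu$ on $[0,\infty)$. In particular, the total variation distance $\delta_{P,Q}(0)$ is at most $\tau(d(P,Q))$.
- Applying a common Markov kernel does not increase $d$.
- (Composition) Suppose that the conditional laws of two processes at step $t$ are within distance $\mu_t$, given any common history. Then their joint laws are within distance $(\sum_t\mu_t^2)^{1/2}$.

The privacy profile $\delta_{\mathcal A}$ of an algorithm $\mathcal A$ is the supremum of $\delta_{P,Q}$ over its output laws on neighbouring datasets. Following [17], $\mathcal A$ is *$(\epsilon_h,\mu)$-head GDP* if $\delta_{\mathcal A}\le\delta_\mu$ on $[0,\epsilon_h]$. The *GDP transformation* (GDPT) of a profile $\delta$ sends $\epsilon$ to the $\mu$ that solves $\delta_\mu(\epsilon)=\delta(\epsilon)$.

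A post-processing step is a Markov kernel $K$. We write $K_y$ for its output law on input $y$, and $PK$ for its output law when the input has law $P$.

**Definition 2.1** (GDP diameter). The profile and the GDP diameter of $K$ are
$$\delta_K(\epsilon)=\sup_{y,y'}\delta_{K_y,K_{y'}}(\epsilon),\qquad \Delta(K)=\sup_{y,y'}d(K_y,K_{y'}).$$

Thus $\Delta(K)\le\nu$ means that $K$ is a $\nu$-GDP local randomizer.

**Lemma 2.1** ([5, Theorem 1]). If $\delta_{P,Q}(\epsilon)\le\delta$ with $0<\delta\le1$, then
$$\delta_{PK,QK}(\epsilon)\le\delta\cdot\delta_K(\tilde\epsilon),\qquad\text{where } e^{\tilde\epsilon}=1+\frac{e^\epsilon-1}{\delta}.$$

The short proof is recalled in Appendix A.1. Replacing $\tilde\epsilon$ by the smaller value $\epsilon$ gives the product bound $\delta_{\mathcal A}\delta_K$ of [3]. This simplification is costly for GDP. Since $\log\delta_\mu(\epsilon)\sim-\epsilon^2/(2\mu^2)$, the inequality $\delta_\mu\delta_\nu\le\delta_\lambda$ forces $\lambda\ge\mu\nu/\sqrt{\mu^2+\nu^2}$. The product bound therefore never improves on $\min(\mu,\nu)$ by more than a factor of $\sqrt2$.

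## 3 The series composition of GDP algorithms

**Theorem 3.1** (Series law). Let $\mu,\nu\in[0,\infty]$ and $\Delta(K)\le\nu$. If $\mathcal A$ is $\mu$-GDP, then $K\circ\mathcal A$ is $(\mu\star\nu)$-GDP. If $\mathcal A$ is $(\epsilon_h,\mu)$-head GDP, then $K\circ\mathcal A$ is $(\epsilon_h,\mu\star\nu)$-head GDP.

| $\mu=\nu$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Post-processing property | 0.1 | 0.5 | 1 | 2 |
| Product bound, at best | 0.071 | 0.354 | 0.707 | 1.414 |
| Theorem 3.1 (optimal) | 0.004 | 0.098 | 0.370 | 1.244 |

*Table 1: GDP parameters for two steps in series.*

The proof begins with the change of variable $x=1/(e^\epsilon-1)$. Define
$$H_\mu(x)=x\,\delta_\mu\big(\log(1+1/x)\big),\qquad x>0.$$
In this variable, the bound of Lemma 2.1 is a composition of two functions. The theorem then reduces to the following key lemma.

**Lemma 3.1.** For all $\mu,\nu\in(0,\infty)$ and $x>0$,
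$$H_\nu(H_\mu(x))\le H_{\mu\star\nu}(x).$$

To prove it, we regard $t=-\log\tau(\mu)$ as time and $H_\mu(x)$ as the position of a particle that starts at $x$ and descends. We show that the speed of descent at any given height decreases with time. Restarting the clock midway therefore brings the particle lower than letting the clock run. The monotonicity of the speed comes from an exact identity for second moments of a truncated Gaussian. See Appendices A.2 and A.3.

### 3.1 Contraction

Stated for pairs of measures, the series law takes the form of Birkhoff's theorem.

**Corollary 3.1.** For every kernel $K$ and all $P,Q$,
$$\tau\big(d(PK,QK)\big)\le\tau(\Delta(K))\,\tau\big(d(P,Q)\big),\tag{1}$$
$$d(PK,QK)\le\tau(\Delta(K))\,d(P,Q),\tag{2}$$
with the convention $0\cdot\infty=0$. The constant in (1) is optimal for each $K$. For kernels applied in succession,
$$\tau\big(\Delta(K_1\cdots K_n)\big)\le\prod_{i=1}^n\tau(\Delta(K_i)).\tag{3}$$

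For example, let $X_t=f_t(X_{t-1})+N(0,\sigma^2I)$, where each $f_t$ is measurable and has range of diameter at most $D$. The chain is known to forget its starting point in total variation at the rate $\tau(D/\sigma)^n$ [20]. By (3), the same bound holds for $\tau\circ d$, in every dimension and with no extra constant. Unlike total variation, $d$ also controls events of arbitrarily small probability.

### 3.2 Sharpness

The series law is attained by every kernel whose GDPT is largest at the origin.

**Theorem 3.2.** If $\delta_K(0)=\tau(\Delta(K))$, then for every $\mu$,
$$\sup\{d(PK,QK):d(P,Q)\le\mu\}=\mu\star\Delta(K).$$
The hypothesis holds in both of the following cases.

(a) $K_y=N(f(y),\sigma^2I)$, where the range of $f$ has diameter $D$. Here $\Delta(K)=D/\sigma$.

(b) $K$ clips a real input to $[y^-,y^+]$ and adds Laplace noise of scale $(y^+-y^-)/\epsilon_0$. Here $\tau(\Delta(K))=1-e^{-\epsilon_0/2}$.

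The diameter in (b) is the known GDP parameter of the Laplace mechanism [14]. Proofs of Corollary 3.1 and Theorem 3.2 are in Appendices A.4 and A.5.

The law depends on the shape of the Gaussian distribution. To see this, replace $\Phi$ by the standard Laplace distribution function in the definitions of $d$ and $\tau$, so that $\tau(\ell)=1-e^{-\ell/2}$. The inputs Bernoulli$(1/4)$ and Bernoulli$(3/4)$ are then at distance $\log4$. The kernel with rows Bernoulli$(1/8)$ and Bernoulli$(1/2)$ has diameter $\log4$. The right side of (1) would be $1/4$. However, the outputs are Bernoulli$(7/32)$ and Bernoulli$(13/32)$, so the left side is $1-\sqrt{7/13}>1/4$.

## 4 Amplification by clipping and rectifying

Let $\mathcal C$ clip to $[y^-,y^+]$, and let $\mathcal R$ add Laplace noise of scale $(y^+-y^-)/\epsilon_0$. Theorem 4.4 of [17] takes $\epsilon_0=\epsilon_h$ and shows that $\mathcal R\circ\mathcal C$ turns an $(\epsilon_h,\mu)$-head GDP algorithm into a $\mu$-GDP one. For $0<\epsilon_h,\mu<\infty$, define
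$$\epsilon_*=\log\Big(1+\frac{e^{\epsilon_h}-1}{\delta_\mu(\epsilon_h)}\Big)>\epsilon_h.$$

**Theorem 4.1.**

(a) Let $0<\epsilon_0\le\epsilon_*$. For every $(\epsilon_h,\mu)$-head GDP algorithm $\mathcal A$ with real output, $\mathcal R\circ\mathcal C\circ\mathcal A$ is $\epsilon_h$-DP and $\lambda$-GDP, where
$$\tau(\lambda)=(1-e^{-\epsilon_0/2})\,\tau(\mu).$$
No smaller $\lambda$ is valid for all such $\mathcal A$.

(b) Fix $\mu$ and $t>0$, and let $\epsilon_0=\epsilon_*+t$. For all sufficiently large $\epsilon_h$, there is an $(\epsilon_h,\mu)$-head GDP algorithm $\mathcal A$ for which $\mathcal R\circ\mathcal C\circ\mathcal A$ is not $\mu$-GDP.

See Appendix A.6 for the proof. The pure DP assertion follows directly from Lemma 2.1 and is an instance of purification by post-processing [5, 16]. The exact value of $\lambda$ requires the series law.

Rectification thus always lowers $\mu$. It also needs much less noise than [17] prescribes, because $\epsilon_*\sim\epsilon_h^2/(2\mu^2)$ as $\epsilon_h\to\infty$. For $\mu=1$ and $\epsilon_h=10$ we have $\epsilon_*\approx60.7$, so one sixth of the prescribed noise scale suffices.

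## 5 Applications

### 5.1 Handling iteration with GDP

Let $\mathcal X\subset\mathbb R^k$ be closed and convex with diameter $D\in(0,\infty)$, and let $\Pi$ be the projection onto it. Consider an algorithm that starts from a data-independent $X_0\in\mathcal X$, computes
$$X_t=\Pi\big(\psi_{t,S}(X_{t-1})+\sigma Z_t\big),\qquad Z_t\overset{\text{iid}}\sim N(0,I),$$
and releases only $X_T$. Put $\nu=D/\sigma$. Assume that
$$\|\psi_{t,S}(x)-\psi_{t,S'}(x)\|\le s\sigma$$
for all $t$, all $x\in\mathcal X$ and all neighbouring datasets $S,S'$.

Noisy gradient descent is the main example. With step size $\eta$ and an average of $N$ losses of gradient sensitivity $L$, we have $s=\eta L/(N\sigma)$. If the losses are convex and $M$-smooth and $\eta\le2/M$, the maps $\psi_{t,S}$ are 1-Lipschitz.

Ordinary composition gives $s\sqrt T$. Building on amplification by iteration [12], Altschuler and Talwar [1] showed that the privacy loss stays bounded in $T$ in the convex case. The best GDP bound we know is due to Bok, Su and Altschuler [8]. For $T\ge\nu/s$, it is
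$$\sqrt{3s\nu+s^2\lceil\nu/s\rceil}\ \ge\ 2\sqrt{s\nu}.\tag{4}$$

**Theorem 5.1.**

(a) If every $\psi_{t,S}$ is 1-Lipschitz, then for every $T$ the algorithm is $\mu$-GDP with
$$\mu=\tfrac32\,s\sqrt{\nu^2+9/4}.$$

(b) If every $\psi_{t,S}$ is merely measurable, with range of diameter at most $D'<\infty$, then for every $T$ the algorithm is $\mu$-GDP with
$$\mu=\frac{9s}{4\sqrt{1-\tau(D'/\sigma)}}.$$

(c) For all $s,\nu>0$, there is a one-dimensional instance with linear losses for which any GDP parameter valid for all $T$ is at least $\tau^{-1}(\tanh(s\nu/4))$.

See Appendix A.7 for the proof. When $s\nu\le1$, the lower bound in (c) is at least $\sqrt{2\pi}\tanh(s\nu/4)\ge0.61\,s\nu$. As $s\nu\to\infty$, it is asymptotic to $2\sqrt{s\nu}$. Together with (a) and (4), this determines the optimal time-uniform parameter for smooth convex losses. For $s\le1\le\nu$, it is
$$\Theta\big(\min\{s\nu,\sqrt{s\nu}\}\big).$$
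The known square-root rate is therefore correct only when $s\nu\gtrsim1$. This is consistent with the lower bound of [1], which concerns small noise.

For large $\nu$, part (a) improves on (4) whenever (4) is below about $8/3$. For instance, take $s=1/400$ and $\nu=100$. Then (4) gives $1$, part (a) gives $0.376$, and part (c) rules out anything below $0.156$.

Time-uniform guarantees without convexity were obtained for $(\epsilon,\delta)$-DP in [2] and for Rényi DP in [9]. Part (b) gives one for GDP that is linear in the sensitivity and independent of the dimension. Its constant grows rapidly with $D'/\sigma$, and we do not claim that it is optimal.

### 5.2 Gaussian isoperimetry on a bounded domain

The infinitesimal form of (2) is an isoperimetric inequality. Let $I=\varphi\circ\Phi^{-1}$. For a probability measure $\pi$, let $\pi^+(E)$ denote the Minkowski boundary measure of a Borel set $E$.

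**Corollary 5.1.** Let $\pi$ have density $e^{-V}$ on a convex domain in $\mathbb R^k$ with $C^2$ boundary and diameter at most $D$. Suppose that $V$ is $C^2$ up to the boundary and that $\nabla^2V\succeq\mathrm{Id}$. Then
$$\pi^+(E)\ge\frac{I(\pi(E))}{2\Phi(D/2)-1}.$$
The constant is optimal over this class of measures.

The case $D=\infty$ is the Bakry–Ledoux inequality [4]. For finite $D$, Milman [18] expressed the optimal profile as an infimum over truncated Gaussians. The corollary uses his theorem and identifies the largest multiple of $I$ that lies below this infimum. See Appendix A.8.

## 6 Conclusion and Future Work

GDP has an exact law for steps in series: the quantity $2\Phi(\mu/2)-1$ multiplies. This law determines the gain from clip-and-rectify and gives a contraction theorem for kernels with unbounded likelihood ratios. Two questions remain open. The first is to characterize the noise distributions that obey such a law, given that the Gaussian does and the Laplace does not. The second is to close the constant-factor gap between parts (a) and (c) of Theorem 5.1.

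## A Appendix: Proofs

### A.1 Proof of Lemma 2.1

Fix an event $E$, and let $a=\inf_yK_y(E)$ and $b=\sup_yK_y(E)$. Write $K_y(E)=a+(b-a)g(y)$ with $0\le g\le1$. Integrating the hypothesis over the level sets of $g$ gives $\int g\,dP-e^\epsilon\int g\,dQ\le\delta$. Hence
$$PK(E)-e^\epsilon QK(E)\le(b-a)\delta-(e^\epsilon-1)a=\delta\,(b-e^{\tilde\epsilon}a)\le\delta\,\delta_K(\tilde\epsilon).$$
The same bound holds with $P$ and $Q$ exchanged. ∎

### A.2 Proof of Lemma 3.1

**Step 1: derivatives of $H$.** Put $\epsilon=\log(1+1/x)$, $c=\epsilon/\mu$ and $z=\mu/2$. Then $cz=\epsilon/2$, and
$$H_\mu(x)=x\,\Phi(z-c)-(x+1)\,\Phi(-z-c),\qquad \sqrt{x(x+1)}=\frac1{2\sinh(cz)}.$$
Since $\varphi(c-z)/\varphi(c+z)=e^{2cz}=(x+1)/x$, we have
$$x\,\varphi(c-z)=(x+1)\,\varphi(c+z)=\sqrt{x(x+1)}\;\varphi(z)\,e^{-c^2/2}.$$
The third expression is the geometric mean of the first two. By the first equality, the partial derivative of the formula for $H$ with respect to $c$ vanishes. Therefore
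$$\partial_\mu H=\sqrt{x(x+1)}\;\varphi(z)\,e^{-c^2/2},\qquad \partial_xH=\int_{-z}^z\varphi(c+u)\,du=2e^{-c^2/2}J(c),\tag{5}$$
where
$$J(c)=\int_0^z\varphi(u)\cosh(cu)\,du.$$
Note also that $\tau(\mu)=2J(0)$ and $\tau'(\mu)=\varphi(z)$.

We have $\partial_xH>0$, $0<H_\mu(x)\le x$, and $H_\mu(x)\sim\tau(\mu)x$ as $x\to\infty$. Thus $H_\mu$ is an increasing bijection of $(0,\infty)$, and $H_\mu^{-1}(h)$ is smooth in $(\mu,h)$. Define the speed at height $h$ by
$$W(\mu,h)=\frac{\tau(\mu)}{\tau'(\mu)}\,\partial_\mu H_\mu(x)\Big|_{x=H_\mu^{-1}(h)}=\frac{\tau(\mu)\,e^{-\epsilon^2/(2\mu^2)}}{2\sinh(\epsilon/2)},$$
where $\epsilon$ corresponds to $x=H_\mu^{-1}(h)$.

**Step 2: $W(\mu,h)$ is strictly increasing in $\mu$.** Fix $h$. Along the curve $H_\mu(x)=h$, we have $dx/d\mu=-\partial_\mu H/\partial_xH$. Also $d\epsilon/dx=-1/(x(x+1))$. By (5),
$$\frac{d\epsilon}{d\mu}=\frac{\varphi(z)\sinh(cz)}{J(c)}.$$
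Differentiating $\log W$ gives
$$\begin{aligned}\mu\,\partial_\mu\log W&=\frac{z\varphi(z)}{J(0)}+c^2-\big(c+z\coth(cz)\big)\frac{d\epsilon}{d\mu}\\[2pt]&=\frac{z\varphi(z)}{J(0)}+c^2-\frac{\varphi(z)\big(c\sinh(cz)+z\cosh(cz)\big)}{J(c)}.\end{aligned}\tag{6}$$

Using $\varphi'(u)=-u\varphi(u)$, we find
$$\frac d{du}\Big[\varphi(u)\big(c\sinh(cu)+u\cosh(cu)\big)\Big]=(1+c^2-u^2)\,\varphi(u)\cosh(cu).$$
Let $\mathbb E_c$ denote expectation under the density $\varphi(u)\cosh(cu)/J(c)$ on $[0,z]$. Integrating the identity over $[0,z]$ shows that the last fraction in (6) equals $1+c^2-\mathbb E_c[u^2]$. The same identity with $c=0$ shows that the first fraction equals $1-\mathbb E_0[u^2]$. Consequently
$$\mu\,\partial_\mu\log W=\mathbb E_c[u^2]-\mathbb E_0[u^2]=\frac{\operatorname{Cov}_0\big(u^2,\cosh(cu)\big)}{\mathbb E_0[\cosh(cu)]}.$$
Since $c>0$, both $u^2$ and $\cosh(cu)$ are strictly increasing on $[0,z]$. Their covariance is therefore positive.

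**Step 3: comparison of two trajectories.** Let $m(t)=\tau^{-1}(e^{-t})$ for $t>0$. This function is strictly decreasing and satisfies
$$m'=-\tau(m)/\tau'(m),\qquad m(t_0)\star m(t)=m(t_0+t).$$
Write $\mu=m(t_0)$, fix $x>0$, and take any $x'\in(0,H_\mu(x))$. Put
$$f(t)=H_{m(t_0+t)}(x),\qquad g(t)=H_{m(t)}(x').$$
By the definition of $W$,
$$f'(t)=-W\big(m(t_0+t),f(t)\big),\qquad g'(t)=-W\big(m(t),g(t)\big).$$

As $t\downarrow0$ we have $m(t)\to\infty$, so $g(t)\to x'$, while $f(t)\to H_\mu(x)>x'$. Suppose that $f-g$ has a zero. Let $t_1>0$ be the first one, and put $h=f(t_1)$. Then $(f-g)'(t_1)\le0$. On the other hand, Step 2 gives
$$(f-g)'(t_1)=W\big(m(t_1),h\big)-W\big(m(t_0+t_1),h\big)>0,$$
a contradiction. Hence $g<f$ on $(0,\infty)$.

Choosing $t$ with $m(t)=\nu$ gives $H_\nu(x')<H_{\mu\star\nu}(x)$. Letting $x'\uparrow H_\mu(x)$ completes the proof. ∎

### A.3 Proof of Theorem 3.1

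It suffices to show, for each fixed $\epsilon\ge0$, that $\delta_{P,Q}(\epsilon)\le\delta_\mu(\epsilon)$ implies $\delta_{PK,QK}(\epsilon)\le\delta_{\mu\star\nu}(\epsilon)$.

If $\mu=0$, this is the usual post-processing property. If $\nu=0$, then $PK=QK$. Otherwise, apply Lemma 2.1 with $\delta=\delta_\mu(\epsilon)$, and use $\delta_K\le\delta_\nu$ to get
$$\delta_{PK,QK}(\epsilon)\le\delta_\mu(\epsilon)\,\delta_\nu(\tilde\epsilon).$$
If $\epsilon=0$, $\mu=\infty$ or $\nu=\infty$, the right side equals $\delta_{\mu\star\nu}(\epsilon)$.

In the remaining case, put $x=1/(e^\epsilon-1)$. Then $1/(e^{\tilde\epsilon}-1)=x\delta_\mu(\epsilon)=H_\mu(x)$. By Lemma 3.1,
$$x\,\delta_\mu(\epsilon)\,\delta_\nu(\tilde\epsilon)=H_\nu(H_\mu(x))\le H_{\mu\star\nu}(x)=x\,\delta_{\mu\star\nu}(\epsilon).$$
Dividing by $x$ proves the claim. ∎

### A.4 Proof of Corollary 3.1

Inequality (1) restates Theorem 3.1. Since $\tau$ is concave and $\tau(0)=0$, we have $\theta\tau(\mu)\le\tau(\theta\mu)$ for $\theta\in[0,1]$. Taking $\theta=\tau(\Delta(K))$ gives (2).

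Distinct point masses satisfy $\tau(d(P,Q))=1$. Taking the supremum over such pairs shows that the constant in (1) is optimal. Applying (1) repeatedly to such pairs gives (3). ∎

### A.5 Proof of Theorem 3.2

The upper bound is Theorem 3.1. For the lower bound, take distinct inputs $y,y'$. Let $P$ give them masses $\Phi(\mu/2)$ and $\Phi(-\mu/2)$, and let $Q$ give them the same masses in reverse order. Then $d(P,Q)=\mu$ and
$$PK-QK=\tau(\mu)(K_y-K_{y'}).$$
Hence
$$\tau(d(PK,QK))\ge\delta_{PK,QK}(0)=\tau(\mu)\,\delta_{K_y,K_{y'}}(0).$$
The supremum of the right side over $y,y'$ is $\tau(\mu)\delta_K(0)=\tau(\mu)\tau(\Delta(K))$.

(a) Two Gaussians with covariance $\sigma^2I$ and means at distance $r$ have profile $\delta_{r/\sigma}$ [11]. Thus $\delta_K=\delta_{D/\sigma}$.

(b) Let $F$ be the standard Laplace distribution function, and put $G=\Phi^{-1}\circ F$. After rescaling, two rows of $K$ are standard Laplace laws shifted by some $\ell\le\epsilon_0$, and $\ell=\epsilon_0$ occurs. Their likelihood ratio is monotone. By the Neyman–Pearson lemma, their distance is
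$$\sup_w\,[G(w+\ell)-G(w)].$$
The function $G$ is odd and increasing. Since $F'=\min(F,1-F)$, we have $G'=\Phi(-|G|)/\varphi(G)$. Mills' ratio is decreasing, so $G'(w)$ decreases with $|w|$. The supremum is therefore attained at $w=-\ell/2$, and $\Delta(K)=2G(\epsilon_0/2)$. It follows that
$$\tau(\Delta(K))=2F(\epsilon_0/2)-1=1-e^{-\epsilon_0/2}.$$
This is also the total variation distance between the two extreme rows, so it equals $\delta_K(0)$. ∎

### A.6 Proof of Theorem 4.1

Let $K=\mathcal R\circ\mathcal C$ and $\delta_h=\delta_\mu(\epsilon_h)$.

(a) By Theorems 3.1 and 3.2(b), $K\circ\mathcal A$ is $(\epsilon_h,\lambda)$-head GDP. Now apply Lemma 2.1 with $\epsilon=\epsilon_h$ and $\delta=\delta_h$. Then $\tilde\epsilon=\epsilon_*\ge\epsilon_0$, so $\delta_K(\tilde\epsilon)=0$. The profile of $K\circ\mathcal A$ thus vanishes on $[\epsilon_h,\infty)$, which proves both guarantees. The two-point laws in Appendix A.5 define a $\mu$-GDP algorithm, and they show that $\lambda$ is optimal.

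(b) Let $Q$ be the point mass at $y^-$. Let $P$ have mass $\delta_h$ at $y^+$ and the remaining mass at $y^-$. Their total variation distance is $\delta_h$, so an algorithm with these two output laws is $(\epsilon_h,\mu)$-head GDP.

For $E=[y^+,\infty)$, we have $K_{y^+}(E)=1/2$ and $K_{y^-}(E)=e^{-\epsilon_0}/2$. Therefore
$$PK(E)-e^\epsilon QK(E)=\frac{\delta_h}2\big(1-e^{\tilde\epsilon-\epsilon_0}\big),\qquad e^{\tilde\epsilon}=1+\frac{e^\epsilon-1}{\delta_h}.$$
Take $\epsilon=\epsilon_h+t/2$ and let $\epsilon_h\to\infty$. Then $\tilde\epsilon-\epsilon_0\to-t/2$, so this difference is asymptotic to $\delta_h(1-e^{-t/2})/2$.

By [17, Lemma 3.1], $\delta_\mu(\epsilon)\sim\mu\varphi(a)/a^2$ as $\epsilon\to\infty$, where $a=\mu/2-\epsilon/\mu$. Hence $\delta_\mu(\epsilon_h+t/2)=o(\delta_h)$. The $\mu$-GDP inequality therefore fails for large $\epsilon_h$. ∎

### A.7 Proof of Theorem 5.1

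**A block estimate.** Fix neighbouring datasets $S,S'$. Let $P_t,P_t'$ be the corresponding laws of $X_t$, and put $d_t=d(P_t,P'_t)$. Suppose that, on the dataset $S$, the kernel $B$ of any $n$ consecutive steps satisfies $\tau(\Delta(B))\le\theta<1$. Let $B'$ be the kernel of the same steps on $S'$.

By composition and post-processing, $d_t\le s\sqrt n$ for $t\le n$. For the same reason, $d(QB,QB')\le s\sqrt n$ for every initial law $Q$. The triangle inequality and (2) give
$$d_{t+n}\le d(P_tB,P'_tB)+d(P'_tB,P'_tB')\le\theta d_t+s\sqrt n.$$
By induction,
$$d_T\le\frac{s\sqrt n}{1-\theta}\qquad\text{for all }T.\tag{7}$$

**Part (a).** We first show that $\Delta(B)\le\nu/\sqrt n$. This is the shifting argument of [12] in the GDP form of [8], and we include it for completeness.

Number the steps of the block $1,\dots,n$, and drop $S$ from the notation. Let $X_t$ be the chain started at $x$. Using the same noise, start from $Y_0=x'$ and set
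$$U_t=\frac{\psi_t(X_{t-1})-\psi_t(Y_{t-1})}{n-t+1},\qquad Y_t=\Pi\big(\psi_t(Y_{t-1})+U_t+\sigma Z_t\big).$$
Both $\Pi$ and $\psi_t$ are 1-Lipschitz, so
$$\|X_t-Y_t\|\le\frac{n-t}{n-t+1}\,\|X_{t-1}-Y_{t-1}\|.$$
It follows that $\|X_t-Y_t\|\le D(n-t)/n$. In particular, $\|U_t\|\le D/n$ and $Y_n=X_n$.

Put $V_t=U_t+\sigma Z_t$. The vector $U_t$ is a function of $Z_1,\dots,Z_{t-1}$, and these can be recovered recursively from $V_1,\dots,V_{t-1}$. Given its past, $V_t$ therefore has law $N(U_t,\sigma^2I)$. By composition, the laws of $(V_t)_{t\le n}$ and $(\sigma Z_t)_{t\le n}$ are within distance $\sqrt n\cdot\nu/n=\nu/\sqrt n$.

Feed each of these two sequences, as noise, into the recursion started at $x'$. The first produces $Y_n=X_n$, which has law $B_x$. The second produces a variable with law $B_{x'}$. This proves that $\Delta(B)\le\nu/\sqrt n$.

Now choose $n=\lceil4\nu^2/9\rceil$. Then $\Delta(B)\le3/2$ and $\sqrt n\le\frac23\sqrt{\nu^2+9/4}$. Since
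$$1-\tau(3/2)=2\Phi(-3/4)>0.45>4/9,$$
inequality (7) gives the claim.

**Part (b).** Put $\rho=\tau(D'/\sigma)$. Each step has diameter at most $D'/\sigma$, so (3) allows $\theta=\rho^n$. Choose $n=\lceil1/(1-\rho)\rceil$. Then $n\le2/(1-\rho)$ and $\rho^n\le e^{-1}$. The claim follows from (7), because $\sqrt2/(1-e^{-1})<9/4$.

**Part (c).** Rescale so that $\sigma=1$. Take $\mathcal X=[-R,R]$ with $R=\nu/2$, and $X_0=0$. On the two datasets, let $\psi(x)=x+s/2$ and $\psi(x)=x-s/2$, respectively. Thus $X_t=\Pi(X_{t-1}+\xi_t)$ with independent $\xi_t\sim N(\pm s/2,1)$.

For $w\in[-R,R)$, we have $X_t>w$ if and only if $X_{t-1}>w-\xi_t$. The latter event is certain if $w-\xi_t<-R$ and impossible if $w-\xi_t\ge R$. Apply this backwards from $w=0$, using the walk
$$\Sigma_j=\xi_T+\dots+\xi_{T-j+1}.$$
If the walk leaves $(-R,R]$ within $T$ steps, then $X_T>0$ exactly when its first exit is upwards. The exit time of such a walk is almost surely finite. Hence $\Pr(X_T>0)$ converges to the probability $p_\pm$ of an upward exit under drift $\pm s/2$.

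By symmetry, $p_++p_-=1$. The likelihood ratio of the first $j$ steps under the two drifts is $e^{s\Sigma_j}$, which is at least $e^{s\nu/2}$ at an upward exit. Summing over the exit time gives $p_+\ge e^{s\nu/2}p_-$. Therefore
$$\liminf_{T\to\infty}\tau(d_T)\ge p_+-p_-\ge\tanh(s\nu/4).$$
This proves (c). ∎

### A.8 Proof of Corollary 5.1

Fix $\xi\in\mathbb R$, and put $a=\Phi(\xi)$ and $b=\Phi(\xi+D)$. The kernel with rows Bernoulli$(a)$ and Bernoulli$(b)$ has diameter $D$. Apply (2) to the inputs Bernoulli$(p)$ and Bernoulli$(q)$, divide by $|p-q|$, and let $q\to p$. Since $(\Phi^{-1})'=1/I$, we obtain
$$\frac{I(a+(b-a)p)}{b-a}\ge\frac{I(p)}{\tau(D)},\qquad 0<p<1.\tag{8}$$

Let $\gamma_\xi$ be the standard Gaussian conditioned on $[\xi,\xi+D]$. The left side of (8) is the density of $\gamma_\xi$ at its $p$-quantile. For a log-concave law on the line, the least boundary measure of a set of mass $p$ is the smaller of the densities at the $p$- and $(1-p)$-quantiles [7]. Since $I(p)=I(1-p)$, the isoperimetric profile $\mathcal I_\xi$ of $\gamma_\xi$ satisfies $\mathcal I_\xi\ge I/\tau(D)$.

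Under our hypotheses, Milman's theorem [18] (with curvature $1$, infinite generalized dimension and diameter $D$) states that
$$\pi^+(E)\ge\inf_{\xi\in\mathbb R}\mathcal I_\xi(\pi(E)).$$
This proves the inequality. Equality holds for $\pi=\gamma_{-D/2}$ and $E=[-D/2,0]$. ∎
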